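# The price of an unknown potential in risk-sensitive control of diffusions with a near-monotone cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller acts on the drift of a nondegenerate diffusion in $\mathbb R^d$, using actions from a compact set, and is judged by the risk-sensitive average of $c+h$. The running cost $c$ is known and near-monotone. The potential $h$ is continuous, vanishes at infinity, and is never revealed. We show that the minimax loss relative to a controller who knows $h$ is at least the uniform distance between the Hamiltonian and its convex envelope. Equality holds under a finiteness condition, which is met, for instance, by bounded drifts with uniformly elliptic noise. Under this condition, a single admissible control is optimal for all $h$ if and only if the Hamiltonian is convex. In contrast, every stationary Markov control has infinite worst-case loss as soon as the action affects the drift. We also find the exact constant in front of $\log m$ in the worst finite horizon loss when there are $m$ candidates for $h$. No blanket stability is assumed.

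## 1. Introduction

The risk-sensitive average criterion goes back to Howard and Matheson [9]. Its theory for diffusions was developed in [7, 16, 10], and [6] is a recent survey. Arapostathis and Biswas [2] replaced blanket stability by near-monotonicity of the running cost $c$. They solved the Hamilton–Jacobi–Bellman (HJB) equation and proved that its minimizing selectors are optimal among stationary Markov controls. For bounded data with limited transience, the selectors are optimal among all admissible controls. They also studied the perturbed costs $c+h$, with $h$ vanishing at infinity. If every nonzero $h\ge0$ raises the value, then the selectors are the only optimal stationary controls. Characterizations of this type hold under blanket geometric ergodicity [3] and under a mixed structural hypothesis [1].

In all these works the control is computed from the cost, and the optimal controls obtained have no memory. We ask whether a controller who does use memory needs to know the perturbation $h$.

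The state obeys
$$dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\mathbb R^d, \tag{1.1}$$
where $U$ takes values in a compact metric space $\mathbb U$. We write $\mathfrak U$ for the admissible controls and $\mathfrak U_{\rm SM}$ for the stationary Markov ones (see Section 1.2). For a potential $h\colon\mathbb R^d\to\mathbb R$, let
$$J^U_T(x,h):=\mathbb E^U_x\Big[e^{\int_0^T[c(X_t,U_t)+h(X_t)]dt}\Big],\qquad \Lambda^U_x(c+h):=\limsup_{T\to\infty}\frac1T\log J^U_T(x,h).$$
The infima of these quantities over $\mathfrak U$ are denoted by $J_T^*(x,h)$ and $\Lambda^*_x(c+h)$. The infimum of $\Lambda^v_x(c+h)$ over $v\in\mathfrak U_{\rm SM}$ and $x\in\mathbb R^d$ is denoted by $\Lambda^*_{\rm m}(c+h)$.

**Definition 1.1.** The *regret* of $U\in\mathfrak U$ and the *minimax regret* are
$$\mathfrak R^U_x:=\sup_{h\in\mathcal C_0(\mathbb R^d)}\big[\Lambda^U_x(c+h)-\Lambda^*_x(c+h)\big],\qquad \mathfrak R_x:=\inf_{U\in\mathfrak U}\mathfrak R^U_x .$$

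The controller receives no information about $h$ at any time, and $h$ may be arbitrarily large. It is therefore not evident that $\mathfrak R_x$ can be finite when the action affects the drift.

Our results fall into two groups. The first concerns the control problem. Under a finiteness condition (Assumption 1.1), Theorem 1.1 identifies $\mathfrak R_x$ with the convexity defect of the Hamiltonian. Proposition 1.3 shows that stationary controls cannot attain a finite regret unless the drift is uncontrolled. Theorem 1.4 gives the sharp finite horizon constant. The second group concerns the merging of countably many controls into one (Theorem 1.5), and supplies the upper bounds.

We have not found this question in the literature. The closest work in spirit is that of Merhav [15], who exhibits strategies that minimize an exponential moment asymptotically without knowledge of the source or the risk parameter. There the loss function is known, and the strategy does not influence the law of the data. In online control (see, e.g., [20]) the costs are revealed as time passes. Kaise and Sheu [10] study the ergodic Bellman equation for convex quadratic Hamiltonians with a known potential.

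Our upper bounds use the exponential weights method of Vovk [18] and Littlestone and Warmuth [14], with decreasing rates as in [11, 13]. We apply it to cost-weighted Girsanov densities, in which $h$ does not appear. The number $\eta^*$ in Theorem 1.4 plays the role of Vovk's mixability constant, which is known to be sharp for prediction games [8, 19]. In those games the adversary chooses the advice and the outcomes at every step. Here it chooses only one time-independent potential, and the lower bounds require a different construction.

Sections 1.1 and 1.2 fix the notation and the model. The results are stated in Section 1.3, and Section 1.4 lists the facts we quote. Section 2 treats the merging of controls, and Section 3 the control problem.

### 1.1. Notation

We denote by $B_r$ the open ball of radius $r$ about the origin, and by $\tau_r$ the exit time from it. The continuous functions that vanish at infinity form $\mathcal C_0(\mathbb R^d)$, and those with compact support form $\mathcal C_c(\mathbb R^d)$. We set $a:=\sigma\sigma^{\mathsf T}$, $|p|_a^2:=\langle p,a(x)p\rangle$, and
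$$\mathcal L^u:=\tfrac12a^{ij}\partial_{ij}+b^i(x,u)\partial_i .$$
A subscript $v\in\mathfrak U_{\rm SM}$ indicates that $u=v(x)$. For $\nu$ in the space $\mathcal P(\mathbb U)$ of probability measures, $g(x,\nu):=\int g(x,u)\,\nu(du)$.

The path space $\Omega=\mathcal C([0,\infty);\mathbb R^d)$ carries its natural filtration $(\mathcal F_t)$. The class of nonnegative $\mathcal F_T$-measurable functionals is $\mathcal G_T$. Inside expectations, $G$ stands for $G(X)$ and $c$ for $c(X_t,U_t)$.

### 1.2. The model

The following hypotheses, which are those of [2, Proposition 1.3], hold throughout.

- **(A1)** The functions $b$, $\sigma$ and $c\ge1$ are continuous, and are locally Lipschitz in $x$, uniformly in $u$.
- **(A2)** $|b(x,u)|^2+\|\sigma(x)\|^2\le C_0(1+|x|^2)$ for some constant $C_0$.
- **(A3)** The $d\times d$ matrix $\sigma(x)$ is invertible for every $x$.
- **(A4)** The cost $c$ is *near-monotone*, that is, $\liminf_{|x|\to\infty}\min_u c(x,u)>\Lambda^*_{\rm m}(c)$.

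We abbreviate $\lambda:=\Lambda^*_{\rm m}(c)$, which is finite by (A4).

A jointly measurable control is admissible if $W_t-W_s$ is independent of $\{U_r,W_r:r\le s\}$ whenever $s<t$. We use the weak formulation [4, Chapter 2], in which the probability space is part of the control. A control may thus depend on the initial state, on the past of $X$, and on independent randomization.

### 1.3. Main results

For $\eta\ge0$ define
$$H(x,p):=\min_{u\in\mathbb U}\big[\langle b(x,u),p\rangle+c(x,u)\big],\qquad \mathcal H_\eta(x,p):=\frac{|p|_a^2}{2(1+\eta)}+H(x,p).$$
The *Hamiltonian* is $\mathcal H:=\mathcal H_0$. It is the sum of a convex and a concave function of $p$, and it appears in the HJB equation after the logarithmic transformation (see (1.4)). The *convexity defect* is
$$\varrho_\eta(x):=\sup\Big\{\mathcal H_\eta\Big(x,\sum_j\alpha_jp_j\Big)-\sum_j\alpha_j\mathcal H_\eta(x,p_j)\Big\},\qquad \bar\varrho_\eta:=\sup_{x\in\mathbb R^d}\varrho_\eta(x), \tag{1.2}$$
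where the first supremum is over finite convex combinations. Thus $\varrho_\eta(x)$ is the uniform distance from $\mathcal H_\eta(x,\cdot)$ to its convex envelope. It is nondecreasing in $\eta$. By Carathéodory's theorem, $d+1$ points suffice in (1.2). We write $\varrho:=\varrho_0$ and $\bar\varrho:=\bar\varrho_0$.

**Assumption 1.1.** $\bar\varrho_{\eta_0}<\infty$ for some $\eta_0>0$.

**Theorem 1.1.** *Let $x\in\mathbb R^d$.*

*(a) We have $\mathfrak R_x\ge\bar\varrho$. More precisely, if $0<\delta<\bar\varrho$, there are $h_1,\dots,h_{d+1}\in\mathcal C_c(\mathbb R^d)$ such that each $c+h_j$ is near-monotone and*
$$\max_j\big[\Lambda^U_x(c+h_j)-\Lambda^*_x(c+h_j)\big]\ge\delta\qquad\forall\,U\in\mathfrak U .$$

*(b) Under Assumption 1.1,*
$$\mathfrak R_x=\bar\varrho, \tag{1.3}$$
*and the infimum defining $\mathfrak R_x$ is attained.*

**Corollary 1.2.** *Under Assumption 1.1, the following are equivalent for each $x\in\mathbb R^d$.*

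1. *Some $U\in\mathfrak U$ satisfies $\Lambda_x^U(c+h)=\Lambda^*_x(c+h)$ for all $h\in\mathcal C_0(\mathbb R^d)$.*
2. *For any $h_1,h_2\in\mathcal C_0(\mathbb R^d)$, the costs $c+h_1$ and $c+h_2$ have a common optimal control from $x$.*
3. *The map $h\mapsto\Lambda^*_x(c+h)$ is convex on $\mathcal C_0(\mathbb R^d)$.*
4. *The function $\mathcal H(y,\cdot)$ is convex for every $y\in\mathbb R^d$.*

Both statements are proved in Section 3.2.

**Remark 1.1.** Let $z$ and $\operatorname{rad}(x)$ be the center and radius of the smallest closed ball containing $\sigma^{-1}(x)b(x,\mathbb U)$. Then
$$H(x,p+q)\ge H(x,p)+\langle z,\sigma^{\mathsf T}q\rangle-\operatorname{rad}(x)\,|q|_a ,$$
and (1.2) gives $\varrho_\eta(x)\le\frac{1+\eta}2\operatorname{rad}(x)^2$. So Assumption 1.1 holds whenever $\operatorname{rad}$ is bounded, and in particular under [2, Assumption 1.1].

Suppose that $c$ does not depend on $u$. The center $z$ is a convex combination of points $\sigma^{-1}b(x,u_j)$ on the boundary of the ball. Choosing $\sigma^{\mathsf T}p_j=z-\sigma^{-1}b(x,u_j)$ in (1.2) shows that $\varrho(x)=\frac12\operatorname{rad}(x)^2$. For such costs we obtain, from (A1)–(A4) alone,
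$$\mathfrak R_x=\tfrac12\sup_{y\in\mathbb R^d}\operatorname{rad}(y)^2 .$$

**Remark 1.2.** We can write
$$\mathcal H(x,p)=\min_u\Big[\tfrac12|\sigma^{\mathsf T}p+\sigma^{-1}b|^2+c-\tfrac12|\sigma^{-1}b|^2\Big].$$
Hence $\mathcal H(x,\cdot)$ is convex if $\mathbb U$ is convex, $b$ is affine in $u$, and $c-\frac12|\sigma^{-1}b|^2$ is convex in $u$.

**Remark 1.3.** Introduce a risk parameter by replacing $c$ with $\theta c$. Then $\bar\varrho_\eta$ becomes $\theta N(\theta/(1+\eta))$, where $N(s)$ is the supremum over $x$ of the convexity defect of $\frac s2|p|^2_a+H(x,p)$. Since $N$ is nonincreasing, for all but at most one $\theta$ either Assumption 1.1 holds or $\bar\varrho=\infty$. So (1.3) holds for all but at most one of the parameters $\theta$ for which $\theta c$ is near-monotone. We do not settle the exceptional case, in which $\bar\varrho<\infty$ but $\bar\varrho_\eta=\infty$ for all $\eta>0$.

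The controls in Theorem 1.1(b) cannot be stationary, except in trivial models.

**Proposition 1.3.** *If $b(x_0,\cdot)$ is nonconstant for some $x_0$, then $\mathfrak R^v_x=\infty$ for all $v\in\mathfrak U_{\rm SM}$ and $x\in\mathbb R^d$.*

Next, suppose that $h$ is known to be one of $m\ge2$ candidates. Let
$$R(m):=\sup_{x\in\mathbb R^d,\;T>0}\ \sup_{h_1,\dots,h_m\in\mathcal C_0(\mathbb R^d)}\ \inf_{U\in\mathfrak U}\ \max_{j}\ \log\frac{J^U_T(x,h_j)}{J^*_T(x,h_j)} .$$
Note that there is no division by $T$. Set $\eta^*:=\sup\{\eta>0:\bar\varrho_\eta=0\}$, with $\sup\emptyset=0$. This number measures how strongly convex $\mathcal H$ is.

**Theorem 1.4.** *With the conventions $1/0=\infty$ and $1/\infty=0$,*
$$R(m)\le\frac{\log m}{\eta^*}\quad\forall\,m\ge2,\qquad\text{and}\qquad\lim_{m\to\infty}\frac{R(m)}{\log m}=\frac1{\eta^*}.$$

Proposition 1.3 and Theorem 1.4 do not require Assumption 1.1. They are proved in Sections 3.3 and 3.4.

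#### 1.3.1. A result concerning the merging of controls

The following theorem does not use (A4). Its proof is in Section 2.

**Theorem 1.5.** *Let Assumption 1.1 hold. Fix $x\in\mathbb R^d$, $\varepsilon>0$, a finite or infinite sequence $U^j\in\mathfrak U$, and weights $\alpha_j>0$ with sum $1$. Then there is $U\in\mathfrak U$ such that, for all $j$, $T>0$ and $G\in\mathcal G_T$,*
$$\mathbb E^U_x\Big[e^{\int_0^T[c-\varrho(X_t)]dt}\,G\Big]\le e^{\varepsilon+r_j(T)}\ \mathbb E^{U^j}_x\Big[e^{\int_0^Tc\,dt}\,G\Big],$$
*where*
$$r_j(T)=\big(\eta_0^{-1}\log\alpha_j^{-1}+2\bar\varrho_{\eta_0}\big)\sqrt{T+1}.$$
*If $\bar\varrho_{\eta_0}=0$, one can take $r_j(T)=\eta_0^{-1}\log\alpha_j^{-1}$.*

### 1.4. Some basic results used in the proofs

By [2, Proposition 1.3], there is $V^*\in\mathcal C^2(\mathbb R^d)$ with $\inf V^*>0$ which solves $\min_u[\mathcal L^uV^*+c(\cdot,u)V^*]=\lambda V^*$. Thus $\psi:=\log V^*$ is bounded below and
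$$\tfrac12a^{ij}\partial_{ij}\psi+\mathcal H(x,\nabla\psi)=\lambda. \tag{1.4}$$

Let $v\in\mathfrak U_{\rm SM}$, $h\in\mathcal C_0(\mathbb R^d)$ and $R>0$. By [2, Lemmas 2.2 and 2.3(i)], there are $\hat\lambda\in\mathbb R$ and a positive $\widehat\Psi\in W^{2,p}(B_R)$, $p>d$, such that
$$\mathcal L_v\widehat\Psi+(c_v+h)\widehat\Psi=\hat\lambda\widehat\Psi\ \text{ a.e. in }B_R,\qquad \hat\lambda\le\Lambda^v_x(c+h)\quad\forall\,x\in B_R. \tag{1.5}$$

Let $\mathbb P^0_x$ be the law of the solution of $dX_t=\sigma(X_t)\,d\widetilde W_t$, $X_0=x$. A *feedback* is a predictable map $\kappa\colon\mathbb R_+\times\Omega\to\mathcal P(\mathbb U)$. Processes that are predictable for the augmented filtration are replaced by $(\mathcal F_t)$-predictable versions. With $\beta^\kappa_t:=\sigma^{-1}(X_t)b(X_t,\kappa_t)$, define the *loss*
$$L^\kappa_t:=\int_0^t\langle\beta^\kappa_s,d\widetilde W_s\rangle+\int_0^t\Big[c(X_s,\kappa_s)-\tfrac12|\beta_s^\kappa|^2\Big]ds .$$
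Up to $\tau_n$, the integrands are bounded uniformly in $\kappa$. By (A2), no solution of (1.1) explodes. So if $\kappa$ takes values in the Dirac masses, Girsanov's theorem shows that it defines a control $U\in\mathfrak U$ with
$$\mathbb E^U_x\Big[e^{\int_0^Tc\,dt}\,G\Big]=\mathbb E^0_x\big[e^{L^\kappa_T}G\big]\qquad\forall\,T>0,\ G\in\mathcal G_T. \tag{1.6}$$
This remains true if $\kappa$ also depends on random variables that are independent of $\widetilde W$.

Finally, we use the Itô–Krylov formula for functions in $W^{2,\infty}$ [12, p. 122].

## 2. Proofs of the results on the merging of controls

The initial state $x$ is fixed in this section.

### 2.1. Admissible controls and feedbacks

The first lemma is a cost-weighted form of the usual projection onto feedback controls [4, Section 2.3].

**Lemma 2.1.** *For every $U\in\mathfrak U$ there is a feedback $\kappa$ for which (1.6) holds.*

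*Proof.* On the product of the predictable $\sigma$-field and the Borel $\sigma$-field of $\mathbb U$, consider the measure
$$F\mapsto\mathbb E^U_x\int_0^\infty e^{\int_0^tc\,ds}F(t,X,U_t)\,dt .$$
It is finite on each set $\{t\le n\wedge\tau_n\}\times\mathbb U$. It can therefore be disintegrated over its $(t,\omega)$-marginal. Let $\kappa$ be the resulting kernel.

Fix $T$ and $n$, and put $\zeta:=T\wedge\tau_n$ and
$$N_t:=\exp\int_0^{t\wedge\zeta}\big[c(X_s,U_s)-c(X_s,\kappa_s)\big]ds .$$
The factor $\exp(-\int_0^t c(X_s,\kappa_s)ds)$ is a predictable functional of $X$. So the definition of $\kappa$ gives
$$\mathbb E^U_x\int_0^\zeta N_t\,F_t(X)\big[g(X_t,U_t)-g(X_t,\kappa_t)\big]dt=0 \tag{2.1}$$
for every bounded predictable $F$ and continuous $g$.

For $\varphi\in\mathcal C^2(\mathbb R^d)$, let $M_t:=\varphi(X_{t\wedge\zeta})-\int_0^{t\wedge\zeta}\mathcal L^{\kappa_s}\varphi(X_s)\,ds$. Before $\zeta$, the drift of $NM$ is
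$$N_t\big\langle b(X_t,U_t)-b(X_t,\kappa_t),\nabla\varphi(X_t)\big\rangle+N_tM_t\big[c(X_t,U_t)-c(X_t,\kappa_t)\big].$$
By (2.1), $\mathbb E^U_x[(N_tM_t-N_sM_s)G]=0$ for $s<t$ and bounded $G\in\mathcal G_s$.

The case $\varphi=1$ shows that $N_T\cdot\mathbb P^U_x$ is a probability measure which agrees with $N_t\cdot\mathbb P^U_x$ on functionals in $\mathcal G_t$, for $t\le T$. The general case then shows that, under this measure, $X$ solves the martingale problem with drift $b(X_t,\kappa_t)$ up to time $\zeta$. By Girsanov's theorem and uniqueness for the driftless equation, its law on $\mathcal F_\zeta$ has density
$$\exp\Big(L^\kappa_\zeta-\int_0^\zeta c(X_s,\kappa_s)\,ds\Big)$$
with respect to $\mathbb P^0_x$. This proves (1.6) for $G\,\mathbf 1_{\{T<\tau_n\}}$. Now let $n\to\infty$. ∎

The converse is a chattering lemma whose error is uniform in time.

**Lemma 2.2.** *For every feedback $\kappa$ and $\varepsilon>0$ there is $U\in\mathfrak U$ with*
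$$\mathbb E^U_x\Big[e^{\int_0^Tc\,dt}\,G\Big]\le e^\varepsilon\,\mathbb E^0_x\big[e^{L^\kappa_T}G\big]\qquad\forall\,T>0,\ G\in\mathcal G_T .$$

*Proof.* Choose a Borel map $\Gamma\colon\mathcal P(\mathbb U)\times[0,1]\to\mathbb U$ such that $\Gamma(\nu,\cdot)$ carries Lebesgue measure to $\nu$. Let $L^\vartheta$ be a jointly measurable version of the loss of $\Gamma(\kappa_t,\vartheta)$.

Take stopping times $0=t_0\le t_1\le\cdots\uparrow\infty$ of $X$, and independent uniform variables $\vartheta_k$. Set $U_t:=\Gamma(\kappa_t,\vartheta_k)$ on $(t_k,t_{k+1}]$. Integrating out the $\vartheta_k$ in (1.6) gives
$$\mathbb E^U_x\Big[e^{\int_0^Tc\,dt}\,G\Big]=\mathbb E^0_x\big[e^{\tilde L_T}G\big],$$
where $\tilde L_0=0$ and
$$\tilde L_t-\tilde L_{t_k}=\log\int_0^1e^{L^\vartheta_t-L^\vartheta_{t_k}}\,d\vartheta,\qquad t\in[t_k,t_{k+1}].$$

Every loss satisfies $de^{L}=e^{L}(\langle\beta,d\widetilde W\rangle+c\,dt)$, which is linear in $(\beta,c)$. By the stochastic Fubini theorem, $\tilde L=L^{\tilde\kappa}$. Here $\tilde\kappa_t$ is the image under $\Gamma(\kappa_t,\cdot)$ of the probability measure on $[0,1]$ with density proportional to $\exp(L^\vartheta_t-L^\vartheta_{t_k})$.

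Suppose that, starting at a bounded stopping time $\zeta$, the $t_k$ have spacing $\Delta$. After stopping at $\tau_n$, the quantity $\exp(L^\vartheta_t-L^\vartheta_{t_k})-1$ has mean square at most $C_n\Delta$. So, as $\Delta\to0$, $\|\tilde\kappa_t-\kappa_t\|_{\rm TV}\to0$ in $\mathbb P^0_x\otimes dt$-measure on $[\zeta,\zeta+1]$. By dominated convergence for stochastic integrals, the continuous process $E:=\tilde L-L^\kappa$ satisfies
$$\sup_{\zeta\le t\le\zeta+1}|E_t-E_\zeta|\longrightarrow0\quad\text{in probability.} \tag{2.2}$$

We now build the grid in stages, starting from $\zeta_0=0$. Given $\zeta_{i-1}$, choose a spacing for which the supremum in (2.2), with $\zeta=\zeta_{i-1}$, is less than $2^{-i}\varepsilon$ with probability at least $1-2^{-i}$. Use this spacing until
$$\zeta_i:=(\zeta_{i-1}+1)\wedge\inf\{t\ge\zeta_{i-1}:|E_t-E_{\zeta_{i-1}}|\ge2^{-i}\varepsilon\},$$
and start a new grid at $\zeta_i$. All these times are functionals of $X$ alone. By the Borel–Cantelli lemma, $\zeta_i\to\infty$ a.s. By construction, $|E_t|\le\varepsilon$ for all $t$. ∎

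### 2.2. Results concerning Theorem 1.5

For $y\in\mathbb R^d$ and $\nu\in\mathcal P(\mathbb U)$, let
$$\operatorname{Var}(y,\nu):=\int\big|\sigma^{-1}(y)\big(b(y,u)-b(y,\nu)\big)\big|^2\nu(du).$$
Let $S(y,\nu)$ minimize $c(y,\nu')$ over the compact set $\{\nu'\in\mathcal P(\mathbb U):b(y,\nu')=b(y,\nu)\}$. By measurable selection, $S$ can be taken Borel. The next inequality is a form of the duality for differences of convex functions [17].

**Lemma 2.3.** *For all $y$, $\nu$ and $\eta\ge0$,*
$$c\big(y,S(y,\nu)\big)\le c(y,\nu)-\tfrac{1+\eta}2\operatorname{Var}(y,\nu)+\varrho_\eta(y).$$

*Proof.* We suppress $y$. Given $p$, set $p_u:=p-(1+\eta)a^{-1}(b(u)-b(\nu))$. The $\nu$-mean of $p_u$ is $p$. Apply Jensen's inequality to the convex envelope of $\mathcal H_\eta$, and bound $H(p_u)$ by using the action $u$. This gives
$$\mathcal H_\eta(p)-\varrho_\eta\le\int\mathcal H_\eta(p_u)\,\nu(du)\le\frac{|p|_a^2}{2(1+\eta)}+\langle b(\nu),p\rangle+c(\nu)-\tfrac{1+\eta}2\operatorname{Var}(\nu).$$
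Cancel the quadratic term and take the supremum over $p$. The result follows because, by the minimax theorem,
$$\sup_p\big[H(p)-\langle b(\nu),p\rangle\big]=\min_{\nu'}\sup_p\big[\langle b(\nu')-b(\nu),p\rangle+c(\nu')\big]=c(S(\nu)).\qquad∎$$

*Proof of Theorem 1.5.* Let $\kappa^j$ be the feedback that Lemma 2.1 associates with $U^j$. Write $L^j$ and $\beta^j$ for its loss and integrand. For $\eta\in(0,\eta_0]$ define
$$Q_t(\eta):=-\frac1\eta\log\sum_j\alpha_je^{-\eta L^j_t},\qquad \pi^j_t:=\alpha_je^{-\eta(L^j_t-Q_t(\eta))},\qquad\nu_t:=\sum_j\pi^j_t\kappa^j_t .$$
The expectations $\mathbb E^0_x\sup_{t\le T\wedge\tau_n}e^{-2\eta L^j_t}$ are bounded in $j$. So the series converges, and Itô's formula applies term by term. With $\bar\beta_t:=\sum_j\pi^j_t\beta^j_t$, we get
$$dQ_t(\eta)=\langle\bar\beta_t,d\widetilde W_t\rangle+\Big[c(X_t,\nu_t)-\tfrac12|\bar\beta_t|^2-\tfrac{1+\eta}2\sum_j\pi^j_t|\beta^j_t-\bar\beta_t|^2\Big]dt .$$
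By Jensen's inequality, the last sum is at most $\operatorname{Var}(X_t,\nu_t)$.

Put $\kappa_t:=S(X_t,\nu_t)$, so that $\beta^\kappa=\bar\beta$. Average the inequalities of Lemma 2.3 for the parameters $0$ and $\eta_0$, with weights $1-\eta/\eta_0$ and $\eta/\eta_0$. It follows that $L^\kappa-Q(\eta)$ is absolutely continuous and
$$\frac d{dt}\big(L^\kappa_t-Q_t(\eta)\big)\le\varrho(X_t)+\frac\eta{\eta_0}\,\bar\varrho_{\eta_0}. \tag{2.3}$$

We use this rule with $\eta=\eta_k:=\eta_0/\sqrt k$ on the time interval $(k-1,k]$. By the power mean inequality, $Q_t(\eta)$ is nonincreasing in $\eta$, so $Q_k(\eta_{k+1})\ge Q_k(\eta_k)$. Also $Q_0=0$. Summing (2.3) over the intervals, we obtain, a.s. for all $T$,
$$L^\kappa_T-\int_0^T\varrho(X_t)\,dt\le Q_T(\eta_{\lceil T\rceil})+2\bar\varrho_{\eta_0}\sqrt{T+1}.$$
Since $Q_T(\eta)\le L^j_T+\eta^{-1}\log\alpha_j^{-1}$, the right side is at most $L^j_T+r_j(T)$. If $\bar\varrho_{\eta_0}=0$, we use $\eta=\eta_0$ at all times and get the second form of $r_j$.

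Exponentiate, multiply by $G$, and integrate with respect to $\mathbb P^0_x$. Lemmas 2.1 and 2.2 then give the theorem. ∎

## 3. Proofs of the results on the control problem

### 3.1. Test potentials and a barrier

Let $\mathfrak F$ be the class of $\phi\in\mathcal C^2(\mathbb R^d)$ that agree with $\psi$ outside a compact set. For $\phi\in\mathfrak F$, define
$$h_\phi:=\lambda-\tfrac12a^{ij}\partial_{ij}\phi-\mathcal H(\cdot,\nabla\phi),\qquad Y^\phi_t:=\phi(X_t)+\int_0^t\big[h_\phi(X_s)-\lambda\big]ds .$$
By (1.4), $h_\phi\in\mathcal C_c(\mathbb R^d)$. Under any admissible control, Itô's formula gives
$$dY^\phi_t=\langle\nabla\phi(X_t),dX_t\rangle-\mathcal H\big(X_t,\nabla\phi(X_t)\big)dt. \tag{3.1}$$

**Lemma 3.1.** *For $\phi\in\mathfrak F$ we have $J^*_T(x,h_\phi)\le\exp(\lambda T+\phi(x)-\inf\phi)$ and $\Lambda^*_x(c+h_\phi)\le\lambda$. Moreover, $c+h_\phi$ is near-monotone.*

*Proof.* Let $v$ be a measurable minimizer in $H(x,\nabla\phi(x))$. Under $v$, the process $\exp(\int_0^tc\,ds+Y^\phi_t)$ is a positive local martingale by (3.1), and hence a supermartingale. This gives the stated bound for $J^v_T(x,h_\phi)$. Thus both $\Lambda^*_x(c+h_\phi)$ and $\Lambda^*_{\rm m}(c+h_\phi)$ are at most $\lambda$. The last claim follows from (A4). ∎

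The next lemma lets us confine the process to a small ball at an arbitrarily small exponential cost, whatever the control.

**Lemma 3.2.** *Given $r,\varepsilon,M>0$, there are $\Phi\in\mathcal C^2(\mathbb R^d)$ and $w\in W^{2,\infty}(B_{2r})$ with the following properties. We have $0\le w\le1=w(0)$, and $w=0$ on $\partial B_{2r}$. On $B_r$, we have $\Phi=0$ and $w\ge\frac12$. For all $u\in\mathbb U$ and $|p|\le M$,*
$$\mathcal L^uw+\langle a(p+\nabla\Phi),\nabla w\rangle\ge\big(M\mathbf 1_{B_r^c}-\varepsilon\big)w\qquad\text{in }B_{2r}\setminus\partial B_r. \tag{3.2}$$

*Proof.* Let $\mathcal A:=\mathcal L^u+\langle ap,\nabla\rangle$. We take $w(x)=f(|x|)$. On $[0,r]$ put $f(s)=1-\alpha s^2$, with $\alpha>0$ so small that $w\ge\frac12$ and $|\mathcal Aw|\le\frac\varepsilon2$ on $B_r$. Then (3.2) holds on $B_r$.

For $r<|x|<2r$ and $e=x/|x|$, there are constants $a_0,C_1>0$, independent of $f$, such that
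$$\langle e,ae\rangle\ge a_0,\qquad\mathcal Aw\ge\tfrac12\langle e,ae\rangle f''-C_1|f'| .$$
Continue $f$ to $[r,r_1]$ as a $\mathcal C^1$ function with $f''=2(M+2\alpha rC_1)/a_0$. Here $r_1\in(r,2r)$ is so close to $r$ that $f>0>f'$ on $[r,r_1]$. On this interval $|f'|\le2\alpha r$, so $\mathcal Aw\ge M$ for $r<|x|\le r_1$. Then extend $f$ to a $\mathcal C^2$ function on $[r,2r]$ with $f'<0$ and $f(2r)=0$.

Let $g$ be smooth and nondecreasing, with $g=0$ on $[0,r]$ and $g'=1$ on $[r_1,2r]$. Set $\Phi(x):=-Ng(|x|)$. Then
$$\langle a\nabla\Phi,\nabla w\rangle=Ng'\,|f'|\,\langle e,ae\rangle\ge0 .$$
For large $N$, this exceeds $M+\sup|\mathcal Aw|$ on $\{r_1\le|x|<2r\}$. Since $w\le1$, (3.2) follows. ∎

**Lemma 3.3.** *Let $\Phi$ and $w$ be as in Lemma 3.2. Fix $U\in\mathfrak U$, $\delta\ge0$, $t_0\ge0$ and a bounded stopping time $\zeta\ge t_0$. Let $\tau:=\inf\{t\ge t_0:X_t\notin B_{2r}\}$. Suppose that $Y_{t_0}$ is bounded on $\{\tau>t_0\}$, and that on $[t_0,\tau\wedge\zeta)$*
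$$dY_t=\langle q_t,dX_t\rangle+\big[D_t-\mathcal H(X_t,q_t)\big]dt,\qquad q_t=p_t+\nabla\Phi(X_t), \tag{3.3}$$
*where $|p_t|\le M$, $D$ is bounded, and $D_t\ge\delta-M\mathbf 1_{B_r^c}(X_t)$. Then*
$$Z_t:=\exp\Big(\int_{t_0}^t(c+\varepsilon-\delta)\,ds+Y_t\Big)\,w(X_t)\,\mathbf 1_{\{t<\tau\}},$$
*stopped at $\zeta$, is a submartingale for $t\ge t_0$.*

*Proof.* The process $Z$ is continuous because $w=0$ on $\partial B_{2r}$. By the Itô–Krylov formula, its drift before $\tau\wedge\zeta$ is the exponential factor multiplied by
$$\Big[c+\langle b,q_t\rangle+\tfrac12|q_t|_a^2-\mathcal H(X_t,q_t)\Big]w+(D_t+\varepsilon-\delta)\,w+\mathcal L^{U_t}w+\langle aq_t,\nabla w\rangle .$$
The bracket is nonnegative by the definition of $\mathcal H$. The remaining terms have a nonnegative sum for a.e. $t$, by (3.2). All coefficients are bounded, so the local martingale part is a martingale. ∎

When applying Lemma 3.3, we must choose $M$ before $\Phi$. This is possible because $H(x,\cdot)$ is concave. Indeed, for any convex combination $\bar p=\sum_j\alpha_jp_j$ and any $\eta\ge0$,
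$$\mathcal H_\eta(x,\bar p+q)-\sum_j\alpha_j\mathcal H_\eta(x,p_j+q)\ge-\tfrac12\sum_j\alpha_j|p_j-\bar p|_a^2\qquad\forall\,q\in\mathbb R^d, \tag{3.4}$$
and the right side does not depend on $q$.

### 3.2. Results concerning Theorem 1.1

**Lemma 3.4.** *Let $0<\delta_0<\bar\varrho$. There are $\phi_1,\dots,\phi_{d+1}\in\mathfrak F$ and a convex combination $\bar h=\sum_j\alpha_jh_{\phi_j}$ such that $\Lambda^*_x(c+\bar h)\ge\lambda+\delta_0$ for all $x$.*

*Proof.* After a translation, we may assume that $\varrho(0)>\delta_0$. By continuity, there are $\delta>\delta_0$, $r>0$ and a convex combination $\bar p=\sum_{j=1}^{d+1}\alpha_jp_j$ such that
$$D(y,q):=\mathcal H(y,\bar p+q)-\sum_j\alpha_j\mathcal H(y,p_j+q)$$
satisfies $D(\cdot,0)\ge\delta$ on $B_r$. By (3.4), there is $M\ge|\bar p|$ with $D\ge\delta-M$ on $B_{2r}\times\mathbb R^d$.

Take $\Phi$ and $w$ from Lemma 3.2 with $\varepsilon=\delta-\delta_0$. Choose $\phi_j\in\mathfrak F$ equal to $\Phi+\langle p_j,\cdot\rangle$ on $B_{2r}$. By (3.1), the process $Y:=\sum_j\alpha_jY^{\phi_j}$ satisfies (3.3) with $p_t=\bar p$ and $D_t=D(X_t,\nabla\Phi(X_t))$.

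Fix $x$ and $U\in\mathfrak U$. Lemma 3.3, with $t_0=1$ and $\zeta=T$, gives
$$\mathbb E^U_x[Z_1]\le\mathbb E^U_x[Z_T]\le Ce^{-(\lambda+\delta_0)T}J^U_T(x,\bar h),$$
where $C$ does not depend on $T$. By nondegeneracy, $\mathbb P^0_x(X_1\in B_r)>0$. By Lemma 2.1, the same is true under $\mathbb P^U_x$. Hence $\mathbb E^U_x[Z_1]>0$, and $\Lambda^U_x(c+\bar h)\ge\lambda+\delta_0$. ∎

*Proof of Theorem 1.1.* (a) If $\bar\varrho=0$, there is nothing to prove. Otherwise apply Lemma 3.4 with $\delta_0=\delta$, and let $h_j:=h_{\phi_j}$. By Hölder's inequality, $h\mapsto\Lambda^U_x(c+h)$ is convex for each fixed $U$. So
$$\max_j\Lambda^U_x(c+h_j)\ge\Lambda^U_x(c+\bar h)\ge\lambda+\delta .$$
Lemma 3.1 completes the proof of (a).

(b) The values $\Lambda_x^*(c+h)$ are finite, by Lemma 3.1 with $\phi=\psi$. Let $\{h_i\}$ be a countable dense subset of $\mathcal C_0(\mathbb R^d)$. For $i,n\in\mathbb N$, choose a control that is $\frac1n$-optimal for $c+h_i$ from $x$. Merge these controls by Theorem 1.5, and call the result $U$.

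Taking $G=\exp\int_0^Th_i(X_t)\,dt$, and using $\varrho\le\bar\varrho$ and $r_j(T)=o(T)$, we obtain
$$\Lambda^U_x(c+h_i)\le\Lambda^*_x(c+h_i)+\bar\varrho\qquad\forall\,i .$$
Both sides are $1$-Lipschitz functions of the potential in the supremum norm. Hence $\mathfrak R^U_x\le\bar\varrho$, and (a) gives equality. ∎

*Proof of Corollary 1.2.* Clearly (1) implies (2). If $U$ is optimal for $c+h_1$ and $c+h_2$, then Hölder's inequality gives
$$\Lambda^*_x\big(c+sh_1+(1-s)h_2\big)\le s\Lambda^*_x(c+h_1)+(1-s)\Lambda^*_x(c+h_2),\qquad s\in[0,1].$$
So (2) implies (3). If (4) fails, then $\bar\varrho>0$, and Lemmas 3.1 and 3.4 contradict (3). Finally, (4) implies (1) by Theorem 1.1(b). ∎

### 3.3. Stationary Markov controls

*Proof of Proposition 1.3.* Choose $u_1,u_2\in\mathbb U$, $\xi\in\mathbb R^d$ and a ball $\mathcal B$ on which $\langle b(\cdot,u_1)-b(\cdot,u_2),\xi\rangle\ge1$. For $N\in\mathbb N$, take $\phi_\pm\in\mathfrak F$ equal to $\pm\sin(N\langle\xi,\cdot\rangle)$ on $\mathcal B$. Below, $C$ denotes constants that do not depend on $N$. The functions
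$$D_\pm:=\langle b_v,\nabla\phi_\pm\rangle+c_v-H(\cdot,\nabla\phi_\pm)$$
are nonnegative. Bounding $H$ by means of $u_1$ and $u_2$, we get
$$D_++D_-\ge N\,|\cos(N\langle\xi,\cdot\rangle)|-C\quad\text{on }\mathcal B. \tag{3.5}$$

Let $(\widehat\Psi_\pm,\hat\lambda_\pm)$ be as in (1.5) for $h_{\phi_\pm}$, on a ball $B_R$ that contains $\mathcal B$ and $x$. We drop the signs for a moment. The function $f:=\log\widehat\Psi-\phi$ satisfies
$$\hat\lambda-\lambda=\mathcal L_vf+\langle a\nabla\phi,\nabla f\rangle+\tfrac12|\nabla f|_a^2+D\quad\text{a.e. in }\mathcal B .$$
Fix a nonzero $\chi\in\mathcal C_c^\infty(\mathcal B)$. Multiply by $\chi^2e^{2\phi}$ and integrate the second order term by parts. The terms containing $\nabla\phi$ cancel, and
$$(\hat\lambda-\lambda)\int\chi^2e^{2\phi}=\int e^{2\phi}\Big[\tfrac12\chi^2|\nabla f|_a^2+\chi\langle\Theta,\nabla f\rangle+\chi^2D\Big],$$
where $\Theta^j=\chi\,(b_v^j-\frac12\partial_ia^{ij})-a^{ij}\partial_i\chi$.

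The field $\Theta$ is bounded and independent of $N$, and $|\phi|\le1$ on $\mathcal B$. Completing the square shows that the right side is at least $e^{-2}\int\chi^2D-C$. Adding the inequalities for the two signs and using (3.5), we see that $\max_\pm\hat\lambda_\pm\to\infty$ as $N\to\infty$. By (1.5) and Lemma 3.1, $\mathfrak R^v_x\ge\max_\pm\hat\lambda_\pm-\lambda$. ∎

### 3.4. Results concerning Theorem 1.4

*Proof of Theorem 1.4.* Let $0<\eta_0<\eta^*$, so that $\bar\varrho_{\eta_0}=0$ and $\varrho=0$. Apply Theorem 1.5 with weights $1/m$ to controls that nearly attain $J^*_T(x,h_j)$. This gives $R(m)\le\eta_0^{-1}\log m$, and the upper bound follows.

It remains to show that $\liminf_mR(m)/\log m\ge1/\eta$ for every finite $\eta>\eta^*$. We use $m$ potentials that oscillate at different frequencies, and average the oscillations with a corrector, as in periodic homogenization [5]. Put $\gamma:=\eta/(1+\eta)$, so that $\mathcal H_\eta=\mathcal H-\frac\gamma2|p|_a^2$.

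*Step 1: the oscillations.* After a translation, we may assume that $\mathcal H_\eta(0,\cdot)$ is not convex. Take a segment on which this function rises above its chord. Let $\bar p$ be the first point of the segment at which the excess is maximal, and let $\xi\ne0$ be a short vector along the segment. Then
$$5\delta:=\mathcal H_\eta(0,\bar p)-\frac1{2\pi}\int_0^{2\pi}\mathcal H_\eta(0,\bar p+\xi\cos z)\,dz>0 .$$
For a probability vector $\pi\in\mathbb R^m$, set $p_j(z):=\bar p+\xi\cos(jz)$ and
$$K(y,q,z,\pi):=\mathcal H_\eta\Big(y,q+\sum_j\pi_jp_j(z)\Big)-\sum_j\pi_j\mathcal H_\eta\big(y,q+p_j(z)\big).$$
By orthogonality, the mean square of $\sum_j\pi_j\cos(jz)$ over a period is at most $\max_j\pi_j$. Also, $\mathcal H_\eta(0,\cdot)$ is locally Lipschitz. So there is $\theta_0\in(0,1)$, independent of $m$, such that the $z$-mean of $K(0,0,z,\pi)$ is at least $4\delta$ whenever $\max_j\pi_j\le\theta_0$.

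*Step 2: the corrector.* Let $\tilde K(z,\pi)$ be smooth, $2\pi$-periodic in $z$, and within $\delta/2$ of $K(0,0,z,\pi)$. Let $\chi(z,\pi)$ be a smooth periodic solution of
$$\tfrac12\langle\xi,a(0)\xi\rangle\,\partial_z^2\chi=(z\text{-mean of }\tilde K)-\tilde K .$$
Then $\partial^2_z\chi$ is bounded uniformly in $m$. Define
$$\hat K(y,q,z,\pi):=K(y,q,z,\pi)+\tfrac12\langle\xi,a(y)\xi\rangle\,\partial_z^2\chi(z,\pi).$$
If $\max_j\pi_j\le\theta_0$, then $\hat K(0,0,z,\pi)\ge3\delta$. By uniform continuity and (3.4), there are $r>0$ and $M\ge|\bar p|+|\xi|+1$, both independent of $m$, such that for these $\pi$,
$$\hat K(y,0,z,\pi)\ge2\delta\quad(y\in B_r),\qquad\hat K(y,q,z,\pi)\ge2\delta-M\quad(y\in B_{2r},\ q\in\mathbb R^d). \tag{3.6}$$

*Step 3: the potentials.* Fix $\varepsilon>0$, and take $\Phi$ and $w$ from Lemma 3.2. For $\ell\in(0,1]$ and $1\le j\le m$, choose $\phi_j\in\mathfrak F$ with
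$$\phi_j(y)=\Phi(y)+\langle\bar p,y\rangle+\frac\ell j\sin\Big(\frac{j\langle\xi,y\rangle}\ell\Big)\quad\text{on }B_{2r}.$$
We join these functions to $\psi$ with one fixed cutoff. Then $\inf\phi_j\ge-C$ and $\sup_{B_{2r}}\phi_j\le C$. Here and below, $C$ may depend on $\varepsilon$, but not on $j$, $m$, $\ell$ or the control. Let $h_j:=h_{\phi_j}$. By Lemma 3.1,
$$J^*_T(0,h_j)\le e^{C+\lambda T}. \tag{3.7}$$

*Step 4: a submartingale.* Let $m>1/\theta_0$, $X_0=0$, and $T:=(\gamma\delta)^{-1}\log m$. For an arbitrary $U\in\mathfrak U$, write $Y^j:=Y^{\phi_j}$ and
$$F_t:=\frac1\gamma\log\Big(\frac1m\sum_je^{\gamma Y^j_t}\Big),\qquad\pi^j_t:=\frac1m\,e^{\gamma(Y^j_t-F_t)},\qquad z_t:=\frac{\langle\xi,X_t\rangle}\ell .$$
Let $\zeta:=T\wedge\inf\{t:\max_j\pi^j_t\ge\theta_0\}$. By (3.1) and Itô's formula, $F$ satisfies equation (3.3) before $\tau_{2r}$, with
$$p_t=\sum_j\pi^j_t\,p_j(z_t),\qquad D_t=K\big(X_t,\nabla\Phi(X_t),z_t,\pi_t\big).$$

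Equation (3.1) contains no second derivatives of $\phi_j$. Therefore, before $\tau_{2r}$, the coefficients of $d\pi_t$ with respect to $dX_t$ and $dt$ are bounded uniformly in $\ell$. It follows that
$$d\big[\ell^2\chi(z_t,\pi_t)\big]=\tfrac12\langle\xi,a(X_t)\xi\rangle\,\partial_z^2\chi\,dt+\langle O(\ell),dX_t\rangle+O(\ell)\,dt .$$
The constants in $O(\ell)$ depend on $m$ and $\varepsilon$, but not on $U$.

Hence $Y_t:=F_t+\ell^2\chi(z_t,\pi_t)$ also satisfies (3.3), with $p_t$ changed by $O(\ell)$ and with
$$D_t=\hat K\big(X_t,\nabla\Phi(X_t),z_t,\pi_t\big)+O(\ell).$$
By (3.6), we can fix $\ell$, independently of $U$, so small that $\ell^2|\chi|\le1$ and Lemma 3.3 applies to $Y$ with $t_0=0$. Let $Z$ be the resulting submartingale. Since $F_0=0$, we have $Z_0\ge e^{-1}$.

Lemma 3.3 also applies to each $Y^j$ on $[0,T]$, with $D=0$ and with $0$ in place of $\delta$. Let $Z^j$ be the corresponding submartingales.

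*Step 5: conclusion.* If $\pi^j_\zeta\ge\theta_0$ for some $j$, then $e^{F_\zeta}\le(\theta_0m)^{-1/\gamma}e^{Y^j_\zeta}$. Otherwise $\zeta=T$, and $e^{F_\zeta-\delta\zeta}\le m^{-1/\gamma}\max_je^{Y^j_\zeta}$. In both cases,
$$Z_\zeta\le e\,(\theta_0m)^{-1/\gamma}\sum_jZ^j_\zeta .$$
Optional sampling, applied to $Z$ and to each $Z^j$, gives
$$e^{-1}\le e\,(\theta_0m)^{-1/\gamma}\sum_j\mathbb E^U_0\big[Z^j_T\big]\le C\,m^{1-1/\gamma}\,e^{(\varepsilon-\lambda)T}\max_jJ^U_T(0,h_j).$$
This holds for every $U\in\mathfrak U$. Since $1/\gamma-1=1/\eta$, combining it with (3.7) yields
$$R(m)\ge\Big(\frac1\eta-\frac\varepsilon{\gamma\delta}\Big)\log m-C .$$
Divide by $\log m$, let $m\to\infty$, and then let $\varepsilon\downarrow0$. ∎
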